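\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\w}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\title{Spectral representation of bounded signals and their prediction under exponential spectrum degeneracy of order $q>1$: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives short proofs of the representation theorem and of a corrected form of the prediction theorem from Dokuchaev's paper on two-sided signals in $\ell_\infty$. The second theorem concerns signals whose spectrum vanishes at one frequency like $\exp(-c\rho^{-q})$, where $\rho$ is the distance to this frequency, $c>0$ and $q>1$. Its predictors depend on an exponent $r$ and on a large parameter $\gamma$. After a phase factor is corrected, one pointwise inequality shows that the worst-case error decays exponentially in $\gamma$ if $r>\max\{2/q,1/(q-1)\}$. For $r$ below this threshold the error tends to infinity, so the original statement, which allows any $r\in(0,1)$, is false. We find all triples $(c,q,r)$ with $r\in(0,1)$ for which the error tends to zero.

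\medskip\noindent
\textbf{Key words}: bounded signals, Wiener algebra, spectrum degeneracy, causal predictors
\end{abstract}

\section{Introduction}

A bounded two-sided sequence need not have a Z-transform on the unit circle, but it always has a spectrum in the dual of the Wiener algebra $\A$. This is the classical theory of pseudo-measures; see Chapter III of \cite{Kahane}. Dokuchaev \cite{D23} based a theory of filtering and prediction on this duality. We consider the two central results of \cite{D23}. Theorem 1 there identifies $\ell_\infty$ with $\A^*$. Theorem 4 there asserts that explicit causal filters $H_\gamma$ predict, uniformly, the signals whose spectrum vanishes at one point at an exponential rate of order $q>1$. The data recovery theorems of \cite{D23} are not discussed here.

The filters $H_\gamma$ come from \cite{D12}. That paper proves convergence for signals from $\ell_2$ when the exponent $r$ in the filter exceeds $2/(q-1)$. It splits the circle into two arcs and uses dominated convergence, which gives no rate. Signals from $\ell_\infty$ require an estimate in the norm of $\A$ instead. In \cite{D23} this estimate is Lemma 3(ii), whose proof is omitted as technical. That estimate is in fact false (Remark \ref{remL} below), and we know of no complete proof of the prediction theorem for $\ell_\infty$.\footnote{We refer throughout to the arXiv version of \cite{D23} dated June 4, 2024. We have not seen the text of the related journal article \cite{D24}.}

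The theorem itself cannot be proved as printed: a single sinusoid refutes it whenever $rq<2$, and its formula has a wrong phase factor. We correct the phase and prove it for exactly those parameters for which it is true (Corollary \ref{cor}). The class of signals is not reduced, since every $c>0$ and $q>1$ is covered by a suitable $r$ (Theorem \ref{ThP}).

The proof of Theorem \ref{ThP} takes less than a page. From \cite{D12,D23} we take the predictors, the separation of near and far frequencies, and the idea of dividing the error by the weight and bounding the quotient through its derivative. The simplification is to regularise the weight at the scale of the distance $\delta$ from the singularity of the filter to the circle. Then the filter and the weight are both controlled by a single variable, and the formula for the Poisson kernel makes their quotient exponentially small on the whole circle. A crude bound on the derivative is then enough.

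For the representation theorem we claim nothing new. Its five-line proof is the standard argument for $\ell_1^*=\ell_\infty$, and it makes the compactness and subsequence arguments of \cite{D23} unnecessary. No result of \cite{D23} or \cite{D12} is used in our proofs.

\subsection*{Some notations}

Signals are sequences $x:\ZZ\to\mathbf{C}$, and $\|x\|_{\ell_\infty}:=\sup_t|x(t)|$. Functions of the frequency $\omega$ are $2\pi$-periodic. We write
\[
e_t(\omega):=e^{i\omega t},\qquad \|f\|_C:=\sup_\omega|f(\omega)|,\qquad
\w f_k:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{-i\omega k}\,d\omega .
\]

\section{Spectral representation of bounded signals}

The Wiener algebra $\A$ consists of the continuous functions $f$ with $\|f\|_\A:=\sum_k|\w f_k|<\infty$. For such $f$, the series $\sum_k\w f_ke_k$ converges to $f$ in $\A$, and $\|e_tf\|_\A=\|f\|_\A$. An integrable function $Y$ is regarded as the functional $\langle Y,f\rangle:=\frac1{2\pi}\int_{-\pi}^\pi Yf\,d\omega$ on $\A$. The next two facts are classical; see Chapter I of \cite{Katz}.

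\begin{proposition}\label{prop}
\begin{itemize}
\item[(i)] $\|fg\|_\A\le\|f\|_\A\|g\|_\A$ for $f,g\in\A$.
\item[(ii)] $\|f\|_\A\le\|f\|_C+2\|f'\|_C$ for continuously differentiable $f$.
\end{itemize}
\end{proposition}

For $X\in\A^*$, put $(\GG X)(t):=\langle X,e_t\rangle$. The following statement contains Lemma 1 and Theorem 1 of \cite{D23}.

\begin{theorem}\label{ThF}
For each $x\in\ell_\infty$, the sums $X_m:=\sum_{|t|\le m}x(t)e_{-t}$ converge weak* to the element $\F x\in\A^*$ given by
\begin{equation}\label{F}
\langle\F x,f\rangle=\sum_{t\in\ZZ}x(t)\w f_t .
\end{equation}
The maps $\F:\ell_\infty\to\A^*$ and $\GG:\A^*\to\ell_\infty$ are mutually inverse linear isometries.
\end{theorem}

\section{Tools for signal processing}

\subsection{Transfer functions}

Let $X=\F x$ and $K=\sum_k\kappa(k)e_{-k}\in\A$. By Proposition \ref{prop}(i), the formula $\langle KX,f\rangle:=\langle X,Kf\rangle$ defines $KX\in\A^*$. By (\ref{F}), the corresponding signal is
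\begin{equation}\label{conv}
\langle X,Ke_t\rangle=\sum_{k\in\ZZ}\kappa(k)x(t-k).
\end{equation}
The transfer function $K$ is called causal if $\kappa(k)=0$ for $k<0$. Its output at time $t$ then depends only on the values $x(s)$ with $s\le t$.

\subsection{Spectrum degeneracy}

Fix $c>0$, $q>1$ and $\w\omega\in(-\pi,\pi]$. As in \cite{D23}, set
\[
G_\nu(\omega):=\exp\frac{c}{|e^{i\omega}-e^{i\w\omega}|^q+\nu},\qquad
\|x\|_\X:=\sup_{\nu\in(0,1)}\|G_\nu\F x\|_{\A^*}.
\]
Since $q>1$, each $G_\nu$ is continuously differentiable and hence lies in $\A$. The signals to be predicted are those $x\in\ell_\infty$ with $\|x\|_\X<\infty$.

\section{Application to the prediction problem}

\subsection{The predictors}

For $r>0$ and $\gamma>2^{-1/r}$, let
\[
\delta:=\gamma^{-r},\qquad a:=1-\delta,\qquad
H_\gamma(z):=z\left(1-\exp\left[-\frac{\gamma}{z+a}\right]\right).
\]
Here $|a|<1$. The function $H_\gamma$ is holomorphic for $|z|>|a|$ and tends to $\gamma$ at infinity. Hence $H_\gamma(z)=\sum_{k\ge0}h_\gamma(k)z^{-k}$ with $h_\gamma\in\ell_1$, that is, $H_\gamma(e^{i\cdot})$ is a causal transfer function. With $\theta:=\pi-\w\omega$, define the forecast and its worst-case error by
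\begin{gather}
\w x_\gamma(t):=e^{-i\theta(t+1)}\sum_{s=-\infty}^t h_\gamma(t-s)e^{i\theta s}x(s),\label{pred}\\
\Delta_\gamma:=\sup\big\{|x(t+1)-\w x_\gamma(t)|:\ t\in\ZZ,\ x\in\ell_\infty,\ \|x\|_\X\le1\big\}.\nonumber
\end{gather}
Finally, let $r_*:=\max\{2/q,\,1/(q-1)\}$.

\begin{theorem}\label{ThP}
Let $c>0$, $q>1$ and $r>r_*$. Then there is $\bar\gamma=\bar\gamma(c,q,r)$ such that, for all $\w\omega$ and all $\gamma\ge\bar\gamma$,
\[
\Delta_\gamma\le(3+cq2^q)\,\gamma^{1+2qr}e^{-\gamma/4}.
\]
\end{theorem}

\subsection{The exact range of parameters}

The next theorem plays no part in the proof of Theorem \ref{ThP}. It shows that the threshold $r_*$ is sharp, and it settles the borderline case within the range $r\in(0,1)$ used in \cite{D23}.

\begin{theorem}\label{ThS}
Let $c>0$ and $q>1$.
\begin{itemize}
\item[(i)] If $0<r<r_*$, then $\Delta_\gamma\to\infty$ as $\gamma\to\infty$.
\item[(ii)] Let $r\in(0,1)$, $rq=2$, and $c_*:=r(2-2r)^{(1-r)/r}$. Then $\Delta_\gamma\to0$ as $\gamma\to\infty$ if and only if
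\begin{equation}\label{crit}
c>c_*,\qquad\text{or}\qquad c=c_*\ \text{ and }\ r>1/2 .
\end{equation}
\end{itemize}
\end{theorem}

Theorem 4 of \cite{D23} asserts convergence for all $c>0$, $q>1$ and $r\in(0,1)$. If $r<1$ and $rq>2$, then $q>2$ and $r_*=2/q<r$. Thus Theorems \ref{ThP} and \ref{ThS} give the following exact form of that assertion.

\begin{corollary}\label{cor}
Let $c>0$, $q>1$ and $r\in(0,1)$. Then $\Delta_\gamma\to0$ as $\gamma\to\infty$ if and only if either $rq>2$, or $rq=2$ and (\ref{crit}) holds.
\end{corollary}

\begin{remark}\rm
Two smaller corrections to \cite{D23} have been made above. First, causality is claimed there for all $\gamma>0$, but for $\gamma\le2^{-1/r}$ the singularity $-a$ is not inside the unit circle. Second, the factor in front of the sum (\ref{pred}) is printed there as $e^{-i\theta t}$. This changes nothing if $\w\omega=\pi$. Otherwise it multiplies the forecast by $e^{i\theta}\ne1$. For a fixed sinusoid of frequency other than $\w\omega$, the printed forecast then tends to $e^{i\theta}x(t+1)$, by (\ref{err}) and (\ref{poisson}) below.
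\end{remark}

\section{Proofs}

\emph{Proof of Proposition \ref{prop}.} The coefficients of $fg$ are the convolution of those of $f$ and $g$, so (i) is the triangle inequality. For (ii), we have $|\w f_0|\le\|f\|_C$, and the Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_{k\ne0}|\w f_k|\le\Big(\sum_{k\ne0}k^{-2}\Big)^{1/2}\Big(\sum_k k^2|\w f_k|^2\Big)^{1/2}\le\frac{\pi}{\sqrt3}\,\|f'\|_C.\qquad\Box
\]

\medskip\noindent
\emph{Proof of Theorem \ref{ThF}.} The series (\ref{F}) is dominated by $\|x\|_{\ell_\infty}\|f\|_\A$, and its symmetric partial sums are $\langle X_m,f\rangle$. This gives the weak* convergence and $\|\F\|\le1$. Also $\|\GG\|\le1$, because $\|e_t\|_\A=1$. Taking $f=e_t$ in (\ref{F}) gives $\GG\F x=x$. Applying $X\in\A^*$ term by term to $f=\sum_t\w f_te_t$ gives $\F\GG X=X$. Two mutually inverse contractions are isometries. $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{ThP}.} Let $\gamma$ be so large that $\delta\le1/2$. Consider the following functions of $\omega$:
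\[
z:=e^{i(\omega+\theta)},\qquad \rho:=|z+1|=|e^{i\omega}-e^{i\w\omega}|,\qquad d:=|z+a|,\qquad
\psi:=\frac{\gamma}{z+a}+\frac{c}{\rho^q+\delta^q}.
\]
Note that $d\ge\delta$, and therefore $\rho\le d+\delta\le2d$.

Let $\|x\|_\X\le1$ and $X=\F x$. By (\ref{conv}) and (\ref{pred}), we have $\w x_\gamma(t)=\langle X,e^{-i\theta}H_\gamma(z)e_t\rangle$. Taking $\nu=\delta^q$, we obtain
\begin{equation}\label{err}
x(t+1)-\w x_\gamma(t)=\langle X,\,e_{t+1}e^{-\gamma/(z+a)}\rangle=\langle G_\nu X,\,e_{t+1}e^{-\psi}\rangle .
\end{equation}
So $\Delta_\gamma\le\|e^{-\psi}\|_\A$. Since $|\psi'|\le\gamma\delta^{-2}+cq2^{q-1}\delta^{-2q}$, Proposition \ref{prop}(ii) gives
\begin{equation}\label{up}
\Delta_\gamma\le(3+cq2^q)\,\gamma\delta^{-2q}\exp\big(-\min_\omega\Re\psi\big).
\end{equation}
It remains to show that $\Re\psi\ge\gamma/4$ for large $\gamma$.

From $d^2=1+2a\Re z+a^2$ and $1/2\le a<1$ we get
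\begin{equation}\label{poisson}
\Re\frac1{z+a}=\frac{\Re z+a}{d^2}=\frac1{2a}\left(1-\frac{1-a^2}{d^2}\right)\ge\frac12-\frac{2\delta}{d^2}.
\end{equation}
Moreover, $\rho^q+\delta^q\le(2^q+1)d^q$. With $b:=c/(2^q+1)$, it follows that
\begin{equation}\label{key}
\Re\psi\ \ge\ \frac\gamma2-\frac{2\gamma\delta}{d^2}+\frac b{d^q}.
\end{equation}
If $d^2\ge8\delta$, the first two terms on the right sum to at least $\gamma/4$. If $\delta\le d\le\sqrt{8\delta}$, the last two terms have a non-negative sum as soon as $2\gamma\delta d^{q-2}\le b$. This holds for large $\gamma$, since $r>r_*$ implies
\[
\gamma\delta d^{q-2}\le\max\big\{\gamma\delta^{q-1},\ 8^{(q-2)/2}\gamma\delta^{q/2}\big\}\to0 .
\]
In both cases $\Re\psi\ge\gamma/4$, and (\ref{up}) completes the proof. $\Box$

\begin{remark}\label{remL}\rm
The choice $\nu=\delta^q$ matters. Lemma 3(ii) of \cite{D23} takes $\nu=\delta$ and claims that $e^{-\gamma/(z+a)}/G_\nu$ tends to zero in $\A$. At $z=-1$ this quotient equals $\exp((\gamma-c)/\delta)$, which tends to infinity for all $c$, $q$ and $r$.
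\end{remark}

\noindent
\emph{Proof of Theorem \ref{ThS}.} We keep the notation of the previous proof. Formulas (\ref{err})--(\ref{key}) require only $\delta\le1/2$. For $\rho>0$, put $u:=\delta/\rho^2$; this variable takes every value in $[\delta/4,\infty)$. Since $\Re z+a=\rho^2/2-\delta$ and $d^2=a\rho^2+\delta^2$, we have
\begin{equation}\label{L}
-\Re\frac1{z+a}=L(u):=\frac{u-1/2}{1+\delta(u-1)}.
\end{equation}

Fix $\omega_0$ with $\rho=\rho(\omega_0)>0$, and let $x(t):=e^{-c/\rho^q}e^{i\omega_0t}$. By (\ref{F}), we have $\langle\F x,f\rangle=e^{-c/\rho^q}f(\omega_0)$. Hence $\|G_\nu\F x\|_{\A^*}=e^{-c/\rho^q}G_\nu(\omega_0)\le1$ for all $\nu$. Applying (\ref{err}) and (\ref{L}) to this signal, we find that
\begin{equation}\label{low}
\log\Delta_\gamma\ge\gamma L(u)-c\,u^{q/2}\gamma^{rq/2}\qquad\text{for all }u\ge\delta/4.
\end{equation}
For $u=1$ the right side is $\gamma/2-c\gamma^{rq/2}$, which tends to infinity if $r<2/q$. For $u=1/\delta$ it is $\gamma^{1+r}/2-c\gamma^{rq}$, which tends to infinity if $r<1/(q-1)$. This proves (i).

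Now let $r<1$ and $rq=2$, so that $q>2$ and $\gamma\delta^{q/2}=1$. The function
\[
\phi(u):=u-1/2-cu^{1/r},\qquad u\ge0,
\]
is strictly concave. It attains its maximum at $u_c:=(r/c)^{r/(1-r)}$, and $\phi(u_c)=(1-r)u_c-1/2$. This maximum has the sign of $c_*-c$, and $u_c=1/(2-2r)$ when $c=c_*$.

Suppose that (\ref{crit}) fails, and take $u=u_c$ in (\ref{low}). If $c<c_*$, we get $\log\Delta_\gamma\ge\gamma(\phi(u_c)+O(\delta))\to\infty$. If $c=c_*$ and $r\le1/2$, then $1/2<u_c\le1$. Hence $L(u_c)\ge u_c-1/2$ and $\log\Delta_\gamma\ge\gamma\phi(u_c)=0$. In neither case does $\Delta_\gamma$ tend to zero.

Suppose that (\ref{crit}) holds. Then $\phi\le0$ everywhere and $\phi<0$ on $[1/2,1]$. The polynomial $p(u):=(u-1/2)(u-1)$ is positive outside $[1/2,1]$. So there is $\lambda>0$ such that $p-\lambda\phi>0$ on $[0,\infty)$.

Define $\eta>0$ by $2\eta^{(q-2)/2}=b$, and let $\delta\le\eta/2$. If $d^2\le\eta\delta$, then $2\gamma\delta d^{q-2}\le b$, and (\ref{key}) gives $\Re\psi\ge\gamma/2$. If $d^2>\eta\delta$, then $\rho^2\ge d^2-\delta^2\ge\eta\delta/2$, and so $u\in[0,2/\eta]$. Uniformly on this interval, $L(u)=u-1/2-\delta p(u)+O(\delta^2)$ and
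\[
\frac{c}{\rho^q+\delta^q}=\frac{c\gamma u^{1/r}}{1+u^{1/r}/\gamma}=c\gamma u^{1/r}+O(1).
\]
Since $\gamma\delta=\gamma^{1-r}\to\infty$ and $\phi\le0$, for $\gamma^r\ge\lambda$ we obtain
\[
\Re\psi=-\gamma\phi(u)+\gamma^{1-r}\big(p(u)+o(1)\big)\ge\gamma^{1-r}\big(p(u)-\lambda\phi(u)+o(1)\big).
\]
The function $p-\lambda\phi$ has a positive minimum on $[0,2/\eta]$. Thus there is $\sigma>0$ such that $\min_\omega\Re\psi\ge\sigma\gamma^{1-r}$ for large $\gamma$, and (\ref{up}) gives $\Delta_\gamma\to0$. This proves (ii). $\Box$

\section{Concluding remarks and open questions}

\begin{enumerate}
\item The proof of Theorem \ref{ThP} uses the relation $\delta=\gamma^{-r}$ only to ensure that $\gamma\delta^{q-1}$ and $\gamma\delta^{q/2}$ tend to zero and to evaluate the factor $\gamma\delta^{-2q}$ in (\ref{up}). If we take $\delta=e^{-\sqrt\gamma}$ instead, it gives $\Delta_\gamma\le(3+cq2^q)\gamma\exp(2q\sqrt\gamma-\gamma/4)$ for $\gamma\ge\bar\gamma(c,q)$. So, for a given $\w\omega$, a single family of predictors serves all $c>0$ and $q>1$.

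\item The signals of \cite{D12} have a spectrum $X$ that is a function with $|X|\le e^{-c/\rho^q}$ almost everywhere, so they satisfy $\|x\|_\X\le1$. Theorem \ref{ThP} therefore contains the $\ell_\infty$-norm statement of Theorem 1 in \cite{D12}. It adds a rate, and it replaces the condition $r>2/(q-1)$ by the weaker condition $r>r_*$.

\item We have not examined the borderline case $r=1/(q-1)$ with $1<q\le2$. There $r\ge1$, which is outside the range considered in \cite{D23}.
\end{enumerate}

\end{document}
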